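\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ox}{\otimes}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\sA}{\mathscr A}
\newcommand{\sB}{\mathscr B}
\newcommand{\sC}{\mathscr C}
\newcommand{\sS}{\mathscr S}
\newcommand{\sL}{\mathscr L}
\newcommand{\CC}{\mathbb C}
\newcommand{\DD}{\mathbb D}
\newcommand{\EE}{\mathbb E}
\newcommand{\bH}{\mathfrak H}
\newcommand{\DP}{D_{\mathrm P,\alpha}}
\newcommand{\DS}{D_{\mathrm S,\alpha}}
\newcommand{\SEP}{\mathrm{SEP}}
\newcommand{\PPT}{\mathrm{PPT}}
\newcommand{\Rains}{\mathrm{Rains}}
\newcommand{\STAB}{\mathrm{STAB}}
\newcommand{\brho}{\bar\rho}
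\newcommand{\bsig}{\bar\sigma}
\newcommand{\T}{{\mathsf T}}

\begin{document}

\title{De Finetti Reduction of Composite Correlated Hypotheses with Multiplicative Support Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when a correlated quantum hypothesis can be replaced by independent and identically distributed (i.i.d.) states from its single-copy set. Let $\sS$ be any compact convex set of states in dimension $d$, with support function $h$. We prove that every permutation invariant state satisfying $\tr[\rho_nW^{\ox n}]\le h(W)^n$ for all $W\ge0$ is dominated by $\binom{n+d^2-1}{n}$ times one fixed mixture of the states $\sigma^{\ox n}$ with $\sigma\in\sS$. For sequences of sets that are stable under tensor product, this multiplicativity condition is also necessary, even for a subexponential factor. The result follows from an inequality between completely positive maps whose constant is optimal for every $\sS$ with a full-rank element.

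For convex multiplicative hypotheses that contain their i.i.d. states, the Stein and Hoeffding exponents therefore depend only on the single-copy sets, and the regularized Petz divergences of order below one converge at an explicit rate. For a single i.i.d. null state, under a support condition, we obtain the strong converse exponent at all rates with no differentiability assumption. The separable states are multiplicative exactly when one party has dimension at most two. Hence the regularized relative entropy of entanglement (i) is approximated by its $n$-copy value within $O(\frac{\log n}{n})$ for all qubit--qudit states; (ii) is strongly superadditive whenever one of the four systems is a qubit; (iii) equals the regularized Rains bound for all two-qubit and qubit--qutrit states.
\end{abstract}

\section{Introduction}

\IEEEPARstart{H}{ypothesis} testing is best understood when the samples are independent and identically distributed (i.i.d.). A tester receives either $\rho^{\ox n}$ (the null hypothesis) or $\sigma^{\ox n}$ (the alternative) and applies a measurement $\{M_n,I-M_n\}$. The Type-I error is $\tr[\rho^{\ox n}(I-M_n)]$ and the Type-II error is $\tr[\sigma^{\ox n}M_n]$. If the Type-II error must be at most $2^{-nr}$, three exponents describe the optimal Type-I error.

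\paragraph{Stein exponent} The Type-I error tends to zero for $r$ below the relative entropy $D(\rho\|\sigma)$, and to one for $r$ above it~\cite{HP,ON}.

\paragraph{Error exponent} Below this threshold, its exponent is the Hoeffding divergence, a transform of the Petz R\'enyi divergences~\cite{Hay,Nag,ANSV}.

\paragraph{Strong converse exponent} Above the threshold, the exponent of its approach to one is the Hoeffding anti-divergence, a transform of the sandwiched R\'enyi divergences~\cite{MO}.

In resource detection and in adversarial problems, the hypotheses are instead sets $\sA_n$ and $\sB_n$ of states that may be correlated across the $n$ systems. The errors are then taken in the worst case,
\begin{align}
\alpha(\sA_n,M_n)&:=\sup_{\rho_n\in\sA_n}\tr[\rho_n(I-M_n)],\\
\beta(\sB_n,M_n)&:=\sup_{\sigma_n\in\sB_n}\tr[\sigma_nM_n].
\end{align}
Stein's lemma has been extended to several such settings~\cite{BP,HY,LamiStein,BBH,FFF}. Fang and Hayashi~\cite{FH} expressed the error exponent as a regularized Hoeffding divergence between the sets. They also found the strong converse exponent for an i.i.d. null state, under further assumptions that include differentiability. Their formulas optimize over the correlated sets at arbitrarily large block lengths. They asked whether their two regularizations of the Hoeffding divergence agree, whether the assumptions for the strong converse exponent can be relaxed, and whether an adaptive adversary can lower the error exponent.

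We approach these questions through a more basic one: \emph{when do the correlations matter at all?} The natural tool is a de Finetti reduction. Christandl, K\"onig and Renner~\cite{CKR} showed that every permutation invariant state of $n$ systems of dimension $d$ satisfies
\begin{equation}\label{eq:intro}
\rho_n\le g_n\int\sigma^{\ox n}\,d\mu(\sigma),\qquad g_n:=\binom{n+d^2-1}{n}.
\end{equation}
Their measure $\mu$ is spread over all states, so it forgets which hypothesis $\rho_n$ came from. For testing, it must be supported on the single-copy set. This is known to be possible when the set is defined by a fixed marginal~\cite{FR,Nahar}. Lancien and Winter~\cite{LW}, building on~\cite{DSW}, studied convex constraints, with separability as the main example. Their mixture gives states outside the set a weight that is exponentially small but not zero, and such weights can change an error exponent. Lami obtained a constrained reduction for classical distributions~\cite{LamiCS}. He also showed, for a broad class of null hypotheses, that arbitrarily varying and i.i.d. alternatives over a convex set have the same Stein exponent~\cite{LamiSanov}; see~\cite{Minimax} for strong converses. The finite de Finetti theorem for convex bodies in~\cite{Zeiss} is of a different kind, since it approximates marginals.

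In this work, we show that $\mu$ in~\eqref{eq:intro} can be supported on an \emph{arbitrary} compact convex set $\sS$, with the same constant $g_n$, provided that
\begin{equation}\label{eq:cond}
\tr[\rho_nW^{\ox n}]\le\Big(\max_{\sigma\in\sS}\tr[\sigma W]\Big)^n\quad\text{for all }W\ge0.
\end{equation}
The measure depends only on $\sS$. For sequences that are stable under tensor product, condition~\eqref{eq:cond} is also necessary (Corollary~\ref{cor:state}). Thus tensor powers of single-copy operators control all permutation invariant tests, however collective.

The usual proofs of~\eqref{eq:intro} rest on Schur's lemma, and a general convex set has no symmetry to which that lemma could be applied. We replace it by a form of the Cauchy--Leray formula of complex analysis, which resolves the symmetric projector using any complex norm and its dual. We choose a matrix norm whose unit ball is built from $\sS$ and whose dual ball is built from the polar of $\sS$. This gives an inequality between completely positive maps (Theorem~\ref{thm:main}).

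We call a sequence of convex sets \emph{multiplicative} if its single-copy set is compact, it contains the corresponding i.i.d. states, and it satisfies~\eqref{eq:cond}. For two multiplicative hypotheses, symmetrizing any test against i.i.d. states gives a test against all correlated states, with both errors larger by a factor of at most $g_n$ (Theorem~\ref{thm:finite}). The regularized Petz divergences of order below one converge at rate $O(\frac{\log n}{n})$ (Theorem~\ref{thm:reg}). The two regularized Hoeffding divergences of~\cite{FH} agree above an explicit zero-error rate (Theorem~\ref{thm:hoeffding}). For an i.i.d. null state satisfying a support condition, the strong converse formula holds at every rate (Theorem~\ref{thm:sc}).

The multiplicative sequences include all sequences of states that satisfy the assumptions of~\cite{FFF}, and also the outputs of adaptive adversaries. Separable and stabilizer states do not satisfy the polar assumption of~\cite{FFF}. Condition~\eqref{eq:cond} is weaker, however, and it holds for the separable states of a qubit--qudit system and for the stabilizer states of qubits. So a symmetric separable state of $n$ qubit--qudit pairs, in which each party may hold arbitrary entanglement among its own systems, is dominated by $g_n$ times a mixture of i.i.d. separable states. We deduce a convergence rate and strong superadditivity for the regularized relative entropy of entanglement with a qubit party, and its equality with the regularized Rains bound in dimensions $2\times2$ and $2\times3$ (Theorem~\ref{thm:ER}).

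Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} proves the reduction. Sections~\ref{sec:finite} and~\ref{sec:exp} derive the finite block length bounds and the exponents. Section~\ref{sec:app} contains the applications, and Section~\ref{sec:disc} describes what remains open. Three elementary lemmas about qubits are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The Hilbert space $\cH$ has finite dimension $d$, and $\sL(\cH)$ is its space of linear operators. Logarithms are to base two. With $g_n$ as in~\eqref{eq:intro}, we put
\begin{equation}
\delta_n:=\frac1n\log g_n\le\frac{d^2-1}{n}\log(n+1).
\end{equation}
The unitary $U_\pi$ permutes tensor factors according to $\pi\in S_n$. The permutation twirl is the self-adjoint channel $\cT_n(X):=\frac1{n!}\sum_\pi U_\pi XU_\pi^\dagger$.

For a nonempty compact convex set $\sS$ of positive semidefinite operators, the support function and the polar are
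\begin{align}
h_\sS(W)&:=\max_{\sigma\in\sS}\tr[\sigma W],\\
\sS^\circ&:=\{W\ge0:h_\sS(W)\le1\}.
\end{align}
The polar is compact if $\sS$ contains a positive definite operator. We write $\sS^{[n]}$ for the set of all $\rho_n\ge0$ on $\cH^{\ox n}$ that satisfy~\eqref{eq:cond}. It is convex and contains $\sigma^{\ox n}$ for every $\sigma\in\sS$. Moreover,
\begin{equation}\label{eq:power}
\rho_n\in\sS^{[n]}\ \Longrightarrow\ \rho_n^{\ox k}\in\sS^{[nk]}.
\end{equation}
A sequence $\{\sC_n\}$ is \emph{stable} if $\sC_m\ox\sC_n\subseteq\sC_{m+n}$ for all $m,n$.

\subsection{Quantum divergences}

We use the relative entropy $D(\rho\|\sigma)=\tr[\rho(\log\rho-\log\sigma)]$ and the Petz and sandwiched R\'enyi divergences
\begin{align}
\DP(\rho\|\sigma)&=\tfrac1{\alpha-1}\log\tr[\rho^\alpha\sigma^{1-\alpha}],\\
\DS(\rho\|\sigma)&=\tfrac1{\alpha-1}\log\tr\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha,
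\end{align}
with the usual conventions for the value $\infty$. We take $\alpha\in(0,1)$ for $\DP$ and $\alpha\ge\frac12$ for $\DS$. These divergences are additive and satisfy data processing. The R\'enyi divergences increase with $\alpha$, tend to $D$ as $\alpha\to1$, and satisfy $\DS\le\DP$~\cite{Tom}. If $\DD$ is any of the three and $\sigma\le c\sigma'$, then
\begin{equation}\label{eq:dom1}
\DD(\rho\|\sigma)\ge\DD(\rho\|\sigma')-\log c.
\end{equation}
If also $\rho\le c\rho'$, operator monotonicity of $x^\alpha$ and $x^{1-\alpha}$ gives
\begin{equation}\label{eq:dom2}
\DP(\rho\|\sigma)\ge\DP(\rho'\|\sigma')-\frac{\log c}{1-\alpha}.
\end{equation}

The divergence $\DD(\sA_n\|\sB_n)$ between two sets is the infimum over their elements, and $\DD^\infty(\sA\|\sB):=\lim_n\frac1n\DD(\sA_n\|\sB_n)$. We write $\DD^\infty(\rho\|\sB)$ when $\sA_n=\{\rho^{\ox n}\}$. In the notation of~\cite{FH},
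\begin{align}
H_{n,r}(\rho_n\|\sigma_n)&:=\sup_{0<\alpha<1}\tfrac{1-\alpha}{\alpha}\big(\DP(\rho_n\|\sigma_n)-nr\big),\\
H^*_{n,r}(\rho_n\|\sigma_n)&:=\sup_{\alpha>1}\tfrac{\alpha-1}{\alpha}\big(nr-\DS(\rho_n\|\sigma_n)\big),\\
H^\infty_r(\sA\|\sB)&:=\lim_{n\to\infty}\tfrac1nH_{n,r}(\sA_n\|\sB_n),\\
\bH^\infty_r(\sA\|\sB)&:=\sup_{0<\alpha<1}\tfrac{1-\alpha}{\alpha}\big(\DP^\infty(\sA\|\sB)-r\big),\\
\bH^{*,\infty}_r(\sA\|\sB)&:=\sup_{\alpha>1}\tfrac{\alpha-1}{\alpha}\big(r-\DS^\infty(\sA\|\sB)\big).
\end{align}

\subsection{Error probabilities}

For $r>0$, let $\alpha_{n,r}(\sA_n\|\sB_n)$ be the minimum of $\alpha(\sA_n,M_n)$ over $0\le M_n\le I$ with $\beta(\sB_n,M_n)\le2^{-nr}$. We use four known facts about pairs of states. First, for every $n$~\cite{ANSV,MO} (see also~\cite[Secs.~V-A, VI-A]{FH}),
\begin{align}
\alpha_{n,r}(\rho_n\|\sigma_n)&\le2^{-H_{n,r}(\rho_n\|\sigma_n)},\label{eq:os1}\\
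1-\alpha_{n,r}(\rho_n\|\sigma_n)&\le2^{-H^*_{n,r}(\rho_n\|\sigma_n)}.\label{eq:os2}
\end{align}
Next, fix states $\rho_m,\sigma_m$ on $\cH^{\ox m}$. Put $e_k:=\alpha_{km,r}(\rho_m^{\ox k}\|\sigma_m^{\ox k})$, and let $\Pi_m$ be the support projector of $\rho_m$. If $mr>-\log\tr[\Pi_m\sigma_m]$, then~\cite{Hay,Nag,ANSV}
\begin{equation}\label{eq:iid1}
\lim_{k\to\infty}-\tfrac1k\log e_k=H_{m,r}(\rho_m\|\sigma_m).
\end{equation}
If the support of $\rho_m$ lies in that of $\sigma_m$, then~\cite{MO}
\begin{equation}\label{eq:iid2}
\lim_{k\to\infty}-\tfrac1k\log(1-e_k)=H^*_{m,r}(\rho_m\|\sigma_m).
\end{equation}

\section{De Finetti reduction for convex sets}\label{sec:main}

The main result bounds the permutation twirl by a map that weighs its input with tensor powers from $\sS^\circ$ and outputs tensor powers from $\sS$.

\begin{theorem}[De Finetti reduction for convex sets]\label{thm:main}
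Let $\sS$ be a compact convex set of positive semidefinite operators on $\cH$ that contains a positive definite operator. There is a probability measure $\mu$ on $\sS\times\sS^\circ$ such that, for every $n$, the map
\begin{equation}\label{eq:main}
X\mapsto g_n\int\tr[W^{\ox n}X]\,\sigma^{\ox n}\,d\mu(\sigma,W)-\cT_n(X)
\end{equation}
is completely positive. For every such $\sS$ and every $n$, the constant $g_n$ is the smallest possible, even if $\mu$ may depend on $n$.
\end{theorem}

\begin{corollary}[Reduction for states]\label{cor:state}
Let $\sS$ be a nonempty compact convex set of states on $\cH$.
\begin{itemize}
\item There is a probability measure $\mu$ on $\sS$ such that $\omega_n:=\int\sigma^{\ox n}d\mu(\sigma)$ satisfies
\begin{equation}\label{eq:state}
\cT_n(\rho_n)\le g_n\,\omega_n\quad\text{for all $n$ and all }\rho_n\in\sS^{[n]}.
\end{equation}
\item Conversely, let $\{\sC_n\}$ be a stable sequence and let $c_n=2^{o(n)}$. Suppose that for every $\rho_n\in\sC_n$, the operator $\cT_n(\rho_n)$ is dominated by $c_n$ times some mixture of the states $\sigma^{\ox n}$, $\sigma\in\sS$. Then $\sC_n\subseteq\sS^{[n]}$ for all $n$.
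\end{itemize}
\end{corollary}

We call $\omega_n$ the \emph{universal state} of $\sS$. Taking $\rho_m=\sigma^{\ox m}$ in~\eqref{eq:state} gives $\sigma^{\ox m}\le g_m\omega_m$ for all $\sigma\in\sS$. Taking tensor powers and integrating, we obtain
\begin{equation}\label{eq:factor}
\omega_{km}\le g_m^k\,\omega_m^{\ox k}.
\end{equation}

\begin{remark}[An explicit measure]\label{rem:uniform}
Inequality~\eqref{eq:state} also holds for the normalized Lebesgue measure $\lambda$ on $\sS$, with $g_n^2$ in place of $g_n$. Indeed, let $1\le\ell\le d^2-1$ be the dimension of $\sS$ (the case $\ell=0$ is trivial), and fix $\sigma\in\sS$. The set $(1-t)\sigma+t\sS$ has measure $t^\ell$, and its elements dominate $(1-t)\sigma$. Hence
\begin{equation*}
\int\tau^{\ox n}d\lambda(\tau)\ge\sigma^{\ox n}\!\int_0^1\!(1-t)^n\,d(t^\ell)=\binom{n+\ell}{n}^{-1}\sigma^{\ox n},
\end{equation*}
and so $\omega_n\le g_n\int\tau^{\ox n}d\lambda(\tau)$.
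\end{remark}

\subsection{A resolution of the symmetric projector}

For the Euclidean norm, the next lemma is the familiar resolution of the symmetric projector into tensor powers. For other norms it is, in substance, the homogeneous expansion of the Cauchy--Leray formula for convex domains~\cite[Ch.~IV]{Range}. We give a direct proof. Write $w\cdot z=\sum_jw_jz_j$, with no complex conjugation.

\begin{lemma}\label{lem:leray}
Let $K$ be the closed unit ball of a complex norm on $\CC^p$, and let $K^*:=\{w:|w\cdot z|\le1\ \forall z\in K\}$. There is a probability measure $\nu$ on $K\times K^*$ such that, for all $n$,
\begin{equation}\label{eq:leray}
\frac1{n!}\sum_{\pi\in S_n}U_\pi=\binom{n+p-1}{n}\int(zw^\T)^{\ox n}\,d\nu(z,w).
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that, away from the origin, $\phi(z):=\|z\|^2$ is smooth and has a positive definite complex Hessian. Define
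\begin{equation}
w_j(z):=\frac{\partial\phi}{\partial z_j},\qquad\Delta(z):=\det\Big(\frac{\partial w_j}{\partial\bar z_l}\Big)_{j,l}>0.
\end{equation}
Differentiating $\phi(\zeta z)=|\zeta|^2\phi(z)$ with respect to $\zeta$ at $\zeta=1$ gives $w(z)\cdot z=\phi(z)$. The real derivative of $\phi$ in a direction $v$ is $2\operatorname{Re}(w(z)\cdot v)$, and it is at most $2\|z\|\|v\|$. Hence $w(z)/\|z\|\in K^*$. Under $z\mapsto tz$ with $t>0$, the function $w$ is homogeneous of degree one, while its first derivatives and $\Delta$ are homogeneous of degree zero.

Let $\EE$ denote expectation for the probability density proportional to $e^{-\phi}\Delta$ on $\CC^p$. We claim that every polynomial $f$ in the $2p$ variables $(z,w)$ satisfies
\begin{equation}\label{eq:parts}
\EE\big[z_j\,f(z,w(z))\big]=\EE\big[(\partial f/\partial w_j)(z,w(z))\big].
\end{equation}
To see this, put $dz=dz_1\wedge\dots\wedge dz_p$, and similarly $dw$ and $d\bar z$. Consider the holomorphic form on $\CC^{2p}$
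\begin{equation}
\eta:=f\,e^{-w\cdot z}\,dz\wedge\textstyle\bigwedge_{l\ne j}dw_l.
\end{equation}
Its differential is
\begin{equation}
d\eta=\pm\big(\partial f/\partial w_j-z_jf\big)\,e^{-w\cdot z}\,dz\wedge dw.
\end{equation}
Pull both forms back along $z\mapsto(z,w(z))$. Then $e^{-w\cdot z}dz\wedge dw$ becomes $e^{-\phi}\Delta\,dz\wedge d\bar z$, a nonzero constant times our density. Apply Stokes' theorem on the Euclidean shell $\epsilon\le|z|\le R$. The coefficients of the pulled back $\eta$ are bounded near the origin and have Gaussian decay. So both boundary terms vanish as $\epsilon\to0$ and $R\to\infty$, which proves~\eqref{eq:parts}.

Applying~\eqref{eq:parts} $n$ times gives
\begin{equation}
\EE[z_{i_1}\cdots z_{i_n}w_{j_1}\cdots w_{j_n}]=\sum_{\pi\in S_n}\prod_{l=1}^n\delta_{i_l,j_{\pi(l)}},
\end{equation}
that is, $\EE[(z\,w(z)^\T)^{\ox n}]=\sum_\pi U_\pi$. Let $t=\|z\|$, and let $\nu$ be the law of $(z/t,w(z)/t)$. By homogeneity, this pair is independent of $t$, and $t$ has density proportional to $t^{2p-1}e^{-t^2}$. Therefore $\EE[t^{2n}]=(n+p-1)!/(p-1)!$, and~\eqref{eq:leray} follows.

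For a general norm, take a dense sequence $u_1,u_2,\dots$ in $K^*$ whose first $p$ terms are linearly independent. For $k\ge p$, set
\begin{equation}
\phi_k(z):=\Big(\sum_{l\le k}|u_l\cdot z|^{2k}\Big)^{1/k}+\frac{|z|^2}{k}.
\end{equation}
This is the square of a complex norm and is smooth away from the origin. The first summand is convex, so the complex Hessian of $\phi_k$ is at least $I/k$. Also $\phi_k\to\phi$ uniformly on the Euclidean unit sphere. The measures $\nu_k$ obtained above are thus supported in $c_k(K\times K^*)$ with $c_k\to1$. Any weak limit point of them satisfies~\eqref{eq:leray} for all $n$.
\end{proof}

\subsection{Proof of the reduction}

We abbreviate block matrices as
\begin{equation}
[P,X,P']:=\begin{pmatrix}P&X\\X^\dagger&P'\end{pmatrix}.
\end{equation}
If $[P,X,P']\ge0$ and $[Q,Y,Q']\ge0$, then
\begin{equation}\label{eq:schur}
[P\ox Q,\,X\ox Y,\,P'\ox Q']\ge0,
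\end{equation}
because this matrix is a compression of the tensor product of the first two. For $\sS$ as in Theorem~\ref{thm:main}, define
\begin{equation}
K:=\{Y\in\sL(\cH):\exists\,\sigma,\sigma'\in\sS,\ [\sigma,Y,\sigma']\ge0\}.
\end{equation}
This set is compact, convex and invariant under multiplication by phases. It contains a neighborhood of zero, since $\sS$ has a positive definite element. So it is the unit ball of a complex norm. We identify its dual ball with $K^*=\{Z:|\tr[ZY]|\le1\ \forall Y\in K\}$.

\begin{lemma}[The dual ball]\label{lem:dual}
For every $Z\in K^*$, there are $W,W'\in\sS^\circ$ with $[W^\T,Z^\T,W'^{\T}]\ge0$.
\end{lemma}

\begin{proof}
We may assume $Z\ne0$. Consider maximizing $2\operatorname{Re}\tr[ZY]$ over $\sigma,\sigma'\in\sS$ and $Y\in\sL(\cH)$, subject to $[\sigma,Y,\sigma']\ge0$. The value is at most $2$. The constraint holds strictly for $Y=0$ and $\sigma=\sigma'>0$. By Slater's theorem, there is a multiplier $\Lambda=[P,-V^\dagger,P']\ge0$ with
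\begin{equation}
2\operatorname{Re}\tr[(Z-V)Y]+\tr[P\sigma]+\tr[P'\sigma']\le2
\end{equation}
for all $\sigma,\sigma'\in\sS$ and all $Y\in\sL(\cH)$. Hence $V=Z$ and $h_\sS(P)+h_\sS(P')\le2$, so that $h_\sS(P)h_\sS(P')\le1$.

Since $Z\ne0$, we have $P\ne0$ and $s:=h_\sS(P)>0$. Then $W:=P/s$ and $W':=sP'$ belong to $\sS^\circ$. Conjugating $\Lambda$ by $\operatorname{diag}(s^{-1/2}I,-s^{1/2}I)$ gives $[W,Z^\dagger,W']\ge0$. The transpose of this matrix is the one in the statement.
\end{proof}

Now apply Lemma~\ref{lem:leray} to $K\subset\sL(\cH)\cong\CC^{d^2}$. On $\sL(\cH)^{\ox n}$, the symmetric projector is $\cT_n$. So there is a probability measure $\nu$ on $K\times K^*$ with
\begin{equation}\label{eq:exact}
\cT_n(X)=g_n\int\tr[Z^{\ox n}X]\,Y^{\ox n}\,d\nu(Y,Z)
\end{equation}
for all $n$ and $X$.

Consider the tuples $(Y,Z,\sigma,\sigma',W,W')$ in $K\times K^*\times\sS^2\times(\sS^\circ)^2$ with $[\sigma,Y,\sigma']\ge0$ and $[W^\T,Z^\T,W'^\T]\ge0$. They form a compact set, which projects onto $K\times K^*$ by Lemma~\ref{lem:dual}. Probability measures lift along continuous surjections of compact metric spaces, so we may regard $\nu$ as a measure on these tuples. Let $\mu$ be the average of the laws of $(\sigma,W)$ and $(\sigma',W')$. It does not depend on $n$.

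The Choi operator of $X\mapsto\tr[ZX]\,Y$ is $Y\ox Z^\T$. By~\eqref{eq:exact}, the Choi operator of $\cT_n$ is therefore
\begin{equation}
J=g_n\int Y^{\ox n}\ox(Z^\T)^{\ox n}\,d\nu.
\end{equation}
Put $G:=g_n\int\sigma^{\ox n}\ox(W^\T)^{\ox n}d\nu$, and define $G'$ in the same way from $(\sigma',W')$. Using~\eqref{eq:schur} repeatedly and integrating gives $[G,J,G']\ge0$. As $J$ is Hermitian, evaluating this matrix on vectors of the form $(v,-v)$ yields
\begin{equation}
\tfrac12(G+G')-J\ge0.
\end{equation}
The left-hand side is the Choi operator of~\eqref{eq:main}. This proves the first assertion of Theorem~\ref{thm:main}.

\subsection{Proof of optimality}

A completely positive map with Kraus operators $L_i$, viewed as a linear operator on $\sL(\cH^{\ox n})$, has trace $\sum_i|\tr L_i|^2\ge0$. The projector $\cT_n$ has trace $g_n$. For $(\sigma,W)\in\sS\times\sS^\circ$, the map $X\mapsto\tr[W^{\ox n}X]\sigma^{\ox n}$ has trace $(\tr[W\sigma])^n\in[0,1]$. So if~\eqref{eq:main} is completely positive with a constant $c$ in place of $g_n$, then $c\ge g_n$. This completes the proof of Theorem~\ref{thm:main}.

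\subsection{Proof of Corollary~\ref{cor:state}}

Let $\Pi$ project onto the span of the supports of the states in $\sS$. By convexity, some state in $\sS$ has exactly this support. For $t\ge1$, the operator $W=\Pi+t(I-\Pi)$ satisfies $h_\sS(W)=1$ and $W^{\ox n}\ge t(I-\Pi^{\ox n})$. Letting $t\to\infty$ in~\eqref{eq:cond} shows that every $\rho_n\in\sS^{[n]}$ is supported in the range of $\Pi^{\ox n}$. We may thus apply Theorem~\ref{thm:main} on the range of $\Pi$, where the constant is at most $g_n$. Since $\tr[W^{\ox n}\rho_n]\le1$ for $W\in\sS^\circ$, this gives~\eqref{eq:state}.

For the converse, let $\rho_n\in\sC_n$ and $W\ge0$. By stability,
\begin{equation*}
(\tr[\rho_nW^{\ox n}])^k=\tr[\cT_{nk}(\rho_n^{\ox k})W^{\ox nk}]\le c_{nk}\,h_\sS(W)^{nk}.
\end{equation*}
Taking $k$th roots and letting $k\to\infty$ gives~\eqref{eq:cond}.

\section{Optimal Type-I error and regularized divergences}\label{sec:finite}

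\begin{assumption}[Multiplicative sequences]\label{ass}
A sequence $\sC=\{\sC_n\}$ of sets of states on $\cH^{\ox n}$ is called multiplicative if it has the following properties.
\begin{itemize}
\item[(M1)] Every $\sC_n$ is convex, and $\sC_1$ is nonempty and compact.
\item[(M2)] If $\sigma\in\sC_1$, then $\sigma^{\ox n}\in\sC_n$.
\item[(M3)] $\tr[\rho_nW^{\ox n}]\le h_{\sC_1}(W)^n$ for all $\rho_n\in\sC_n$ and $W\ge0$.
\end{itemize}
\end{assumption}

Neither stability nor permutation invariance is required. The smallest multiplicative sequence with a given $\sC_1$ consists of the mixtures of i.i.d. states. The polar assumption of~\cite{FFF} asks for submultiplicative support functions on arbitrary products $W_m\ox W_n$ of positive block operators, and it implies (M3).

In this section and the next, $\sA$ and $\sB$ are multiplicative sequences, and $\brho_n$ and $\bsig_n$ are the universal states of $\sA_1$ and $\sB_1$. By (M1) and (M2), $\brho_n\in\sA_n$ and $\bsig_n\in\sB_n$.

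\begin{theorem}[Reduction to i.i.d. hypotheses]\label{thm:finite}
Let $\sA$ and $\sB$ be multiplicative. Every test $M_n$ satisfies
\begin{align}
\alpha(\sA_n,\cT_n(M_n))&\le g_n\tr[\brho_n(I-M_n)],\\
\beta(\sB_n,\cT_n(M_n))&\le g_n\tr[\bsig_nM_n].
\end{align}
Consequently, for all $n$ and $r>0$,
\begin{equation}\label{eq:sandwich}
\alpha_{n,r}(\brho_n\|\bsig_n)\le\alpha_{n,r}(\sA_n\|\sB_n)\le g_n\,\alpha_{n,r+\delta_n}(\brho_n\|\bsig_n).
\end{equation}
\end{theorem}

\begin{proof}
For the first two bounds, move $\cT_n$ onto the state and use~\eqref{eq:state}. Applying them to an optimal test for $\alpha_{n,r+\delta_n}(\brho_n\|\bsig_n)$ gives the upper bound in~\eqref{eq:sandwich}. The lower bound holds because $\brho_n\in\sA_n$ and $\bsig_n\in\sB_n$.
\end{proof}

The reduction also controls the regularization. For the relative entropy, a rate of the same order was proved in~\cite{FFF,FFF2} under the polar assumption, using measured divergences. The argument below also covers the Petz divergences that govern the error exponent.

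\begin{theorem}[Rate of regularization]\label{thm:reg}
Let $\sA$ and $\sB$ be multiplicative, and consider either of the following cases:
\begin{itemize}
\item[(i)] $\DD=\DP$ with $\alpha\in(0,1)$, and $\kappa=1/(1-\alpha)$;
\item[(ii)] $\sA_n=\{\rho^{\ox n}\}$, $\DD\in\{D,\DP,\DS\}$, and $\kappa=1$.
\end{itemize}
Then $\DD^\infty:=\DD^\infty(\sA\|\sB)$ exists in $[0,\infty]$ and depends only on $\sA_1$ and $\sB_1$. For all $n$,
\begin{equation}\label{eq:reg}
\DD^\infty\le\tfrac1n\DD(\sA_n\|\sB_n)\le\tfrac1n\DD(\brho_n\|\bsig_n)\le\DD^\infty+\kappa\delta_n.
\end{equation}
\end{theorem}

\begin{proof}
Fix $\rho_n\in\sA_n$, $\sigma_n\in\sB_n$ and positive integers $m,k$. Put $N=nmk$. By~\eqref{eq:power}, \eqref{eq:state} and~\eqref{eq:factor},
\begin{equation}
\cT_N(\sigma_n^{\ox mk})\le g_N\,\bsig_N\le g_N\,g_m^{nk}\,\bsig_m^{\ox nk},
\end{equation}
and likewise for $\rho_n$. In case (ii), we have $\cT_N(\rho_n^{\ox mk})=\brho_m^{\ox nk}$. Data processing under $\cT_N$, followed by~\eqref{eq:dom2} in case (i) and~\eqref{eq:dom1} in case (ii), gives
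\begin{equation*}
mk\,\DD(\rho_n\|\sigma_n)\ge nk\,\DD(\brho_m\|\bsig_m)-\kappa\log(g_Ng_m^{nk}).
\end{equation*}
Divide by $N$ and let $k\to\infty$. Optimizing over $\rho_n$, $\sigma_n$ and $m$,
\begin{equation}
\tfrac1n\DD(\sA_n\|\sB_n)\ge L:=\sup_m\Big(\tfrac1m\DD(\brho_m\|\bsig_m)-\kappa\delta_m\Big).
\end{equation}
On the other hand, $\frac1n\DD(\sA_n\|\sB_n)\le\frac1n\DD(\brho_n\|\bsig_n)\le L+\kappa\delta_n$. So the limit exists and equals $L$, which is defined from $\sA_1$ and $\sB_1$ alone.
\end{proof}

\section{Error exponents for multiplicative hypotheses}\label{sec:exp}

We now determine the exponents. The comparison with independent blocks that we use is familiar from the study of states with a factorization property~\cite{HMO,MO2}. Here that property is supplied by Corollary~\ref{cor:state}.

\begin{theorem}[Error exponent]\label{thm:hoeffding}
Let $\sA$ and $\sB$ be multiplicative. Let $\Pi$ project onto the joint support of $\sA_1$, and put $r_0:=-\log h_{\sB_1}(\Pi)$. For $0<r\le r_0$, we have $\alpha_{n,r}(\sA_n\|\sB_n)=0$ for all $n$. For $r>r_0$,
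\begin{equation}
\lim_{n\to\infty}-\tfrac1n\log\alpha_{n,r}(\sA_n\|\sB_n)=H_r^\infty(\sA\|\sB)=\bH_r^\infty(\sA\|\sB).
\end{equation}
In particular, the error exponent equals that of the composite i.i.d. problem with sets $\sA_1$ and $\sB_1$ at every rate.
\end{theorem}

\begin{theorem}[Strong converse exponent]\label{thm:sc}
Let $\sB$ be multiplicative, and let $\rho$ be a state whose support lies in that of some element of $\sB_1$. Then, for every $r>0$,
\begin{equation}
\lim_{n\to\infty}-\tfrac1n\log\big(1-\alpha_{n,r}(\rho^{\ox n}\|\sB_n)\big)=\bH_r^{*,\infty}(\rho\|\sB).
\end{equation}
\end{theorem}

\begin{theorem}[Stein exponent]\label{thm:stein}
Let $\sA$ and $\sB$ be multiplicative. Then $D^\infty(\sA\|\sB)$ exists, and
\begin{equation}\label{eq:stein}
D^\infty(\sA\|\sB)=\sup_{0<\alpha<1}\DP^\infty(\sA\|\sB)=\inf_{\rho\in\sA_1}D^\infty(\rho\|\sB).
\end{equation}
The error $\alpha_{n,r}(\sA_n\|\sB_n)$ tends exponentially to zero for $r$ below this value, and exponentially to one for $r$ above it.
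\end{theorem}

\begin{remark}
By~\eqref{eq:stein}, the discontinuities at $\alpha=1$ exhibited in~\cite[Sec.~VII-B]{FH} cannot occur for multiplicative sequences.
\end{remark}

\subsection{Proof for the error exponent}

The test $\Pi^{\ox n}$ has zero Type-I error, by the support argument in the proof of Corollary~\ref{cor:state}. Its Type-II error is at most $2^{-nr_0}$ by (M3). This settles $r\le r_0$.

Write $\bH_r:=\bH_r^\infty(\sA\|\sB)$, which is convex in $r$. Choose $\rho\in\sA_1$ with support projector $\Pi$, and $\sigma\in\sB_1$ with $\tr[\Pi\sigma]=2^{-r_0}$. Then $\DP(\rho\|\sigma)\to r_0$ as $\alpha\to0$, so $\bH_r\le H_{1,r}(\rho\|\sigma)<\infty$ for $r>r_0$. Hence $\bH_r$ is continuous on $(r_0,\infty)$. Inserting~\eqref{eq:reg} into the definitions and using $\frac1\alpha=1+\frac{1-\alpha}\alpha$, we get
\begin{align}
\bH_r&\le\tfrac1mH_{m,r}(\sA_m\|\sB_m)\notag\\
&\le\tfrac1mH_{m,r}(\brho_m\|\bsig_m)\le\bH_{r-\delta_m}+\delta_m.\label{eq:Hm}
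\end{align}
Therefore $H_r^\infty(\sA\|\sB)=\bH_r$ for $r>r_0$.

For the lower bound on the exponent, \eqref{eq:sandwich}, \eqref{eq:os1} and~\eqref{eq:Hm} give
\begin{equation}\label{eq:ach}
\alpha_{n,r}(\sA_n\|\sB_n)\le g_n\,2^{-n\bH_{r+\delta_n}}.
\end{equation}
By continuity, the limit inferior of the exponent is at least $\bH_r$.

For the upper bound, fix $r'\in(r_0,r)$ and $m$ with $r_0+\delta_m<r'$. The state $\brho_m\ge\rho^{\ox m}/g_m$ has support projector $\Pi^{\ox m}$, and $\tr[\Pi^{\ox m}\bsig_m]\ge2^{-mr_0}/g_m$. So~\eqref{eq:iid1} applies to $(\brho_m,\bsig_m)$ at rate $r'$.

Let $M_n$ be optimal for $\alpha_{n,r}(\sA_n\|\sB_n)$. Put $k=\lceil n/m\rceil$, $N=km$ and $M':=\cT_N(M_n\ox I)$. We have $\bsig_m^{\ox k}\in\sB_1^{[N]}$, and $\bsig_n$ is a marginal of $\bsig_N$. The same holds on the null side. Thus~\eqref{eq:state} gives
\begin{align}
\tr[\bsig_m^{\ox k}M']&\le g_N\,2^{-nr},\\
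\tr[\brho_m^{\ox k}(I-M')]&\le g_N\,\alpha_{n,r}(\sA_n\|\sB_n).
\end{align}
For large $n$, the first bound is at most $2^{-Nr'}$. By~\eqref{eq:iid1} and~\eqref{eq:Hm},
\begin{equation*}
\limsup_{n\to\infty}-\tfrac1n\log\alpha_{n,r}(\sA_n\|\sB_n)\le\bH_{r'-\delta_m}+\delta_m.
\end{equation*}
Letting $m\to\infty$ and then $r'\to r$ proves Theorem~\ref{thm:hoeffding}.

\subsection{Proof for the strong converse exponent}

Apply~\eqref{eq:os2} to $(\rho^{\ox n},\bsig_n)$, and use~\eqref{eq:reg} for each fixed $\alpha>1$. This shows that the limit inferior is at least $\bH_r^{*,\infty}(\rho\|\sB)$.

For the other direction, fix $m$ and $r'>r+\delta_m$, and put $k=\lfloor n/m\rfloor$. Let $M$ be optimal for $\alpha_{km,r'}(\rho^{\ox km}\|\bsig_m^{\ox k})$, and put $M_n:=\cT_n(M\ox I)$. By Theorem~\ref{thm:finite} and~\eqref{eq:factor},
\begin{equation}
\beta(\sB_n,M_n)\le g_n\tr[\bsig_{km}M]\le g_n\,2^{-km(r'-\delta_m)},
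\end{equation}
which is at most $2^{-nr}$ for large $n$. Also $\tr[\rho^{\ox n}M_n]=\tr[\rho^{\ox km}M]$.

The support of $\rho^{\ox m}$ lies in that of $\bsig_m$, so~\eqref{eq:iid2} applies. Together with~\eqref{eq:reg}, it bounds the limit superior by
\begin{equation}
\tfrac1mH^*_{m,r'}(\rho^{\ox m}\|\bsig_m)\le\bH^{*,\infty}_{r'}(\rho\|\sB).
\end{equation}
The right-hand side is $1$-Lipschitz in $r'$. Letting $m\to\infty$ and $r'\to r$ proves Theorem~\ref{thm:sc}.

\subsection{Proof for the Stein exponent}

Let $L$ be the last expression in~\eqref{eq:stein}. Every limit point of $\frac1nD(\sA_n\|\sB_n)$ lies between $\sup_\alpha\DP^\infty(\sA\|\sB)$ and $L$. So it suffices to show that this supremum is at least $L$.

Fix $m$ and $\alpha\in[\frac12,1)$. By~\eqref{eq:factor}, \eqref{eq:dom1} and $\DP\ge\DS$,
\begin{equation*}
\DP(\brho_{km}\|\bsig_{km})\ge\DS(\brho_{km}\|\bsig_m^{\ox k})-k\log g_m.
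\end{equation*}
By Carath\'eodory's theorem, $\brho_{km}$ is a mixture of at most $g_{km}+1$ states $\rho^{\ox km}$ with $\rho\in\sA_1$. Since $\tr(X+Y)^\alpha\le\tr X^\alpha+\tr Y^\alpha$ for $X,Y\ge0$, the sandwiched divergence above is at least
\begin{equation*}
k\min_{\rho\in\sA_1}\DS(\rho^{\ox m}\|\bsig_m)-\frac{\log(g_{km}+1)}{1-\alpha}.
\end{equation*}
Dividing by $km$ and using~\eqref{eq:reg} as $k\to\infty$, we obtain
\begin{equation}
\DP^\infty(\sA\|\sB)\ge\frac1m\min_{\rho\in\sA_1}\DS(\rho^{\ox m}\|\bsig_m)-\delta_m.
\end{equation}
The functions being minimized are lower semicontinuous on a compact set and increase with $\alpha$. So the limit $\alpha\uparrow1$ commutes with the minimum. By~\eqref{eq:reg}, the resulting bound is at least $L-\delta_m$. Letting $m\to\infty$ proves~\eqref{eq:stein}.

If $r<L$, then $\DP^\infty(\sA\|\sB)>r$ for some $\alpha<1$, and~\eqref{eq:ach} gives exponential decay. If $r>L$, there are $\rho\in\sA_1$, $m$ and $\alpha>1$ with $\DS^\infty(\rho\|\sB)\le\frac1m\DS(\rho^{\ox m}\|\bsig_m)<r$. Then~\eqref{eq:os2}, applied to $(\rho^{\ox n},\bsig_n)$, gives exponential convergence to one. This proves Theorem~\ref{thm:stein}.

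\section{Applications}\label{sec:app}

\subsection{De Finetti reduction for separable states}

Let $\cH=\cH_A\ox\cH_B$ with $|A|,|B|\ge2$, so that $d=|A||B|$. Let $\SEP_n$ and $\PPT_n$ be the sets of states that are separable, respectively have positive partial transpose $\Gamma$, across the cut $A^n:B^n$. Let $\Rains_n:=\{\sigma\ge0:\|\sigma^\Gamma\|_1\le1\}$~\cite{Rains}. Then $\SEP_n\subseteq\PPT_n\subseteq\Rains_n$. The following determines the dimensions in which the mixture for separable states considered in~\cite{LW} can be confined to separable states.

\begin{theorem}[Separable and PPT states]\label{thm:sep}
If $|A|=2$, the sequences $\{\SEP_n\}$ and $\{\PPT_n\}$ are multiplicative. If in addition $|B|\le3$, then $\Rains_n\subseteq\SEP_1^{[n]}$. If $|A|,|B|\ge3$, neither sequence has a de Finetti reduction onto its single-copy set with a subexponential factor.
\end{theorem}

\begin{proof}
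Properties (M1) and (M2) are clear. For $\SEP_n$, property (M3) follows by induction from Lemma~\ref{lem:qubit}.

For $W\ge0$, semidefinite duality gives $h_{\Rains_1}(W)=\min\{\|V^\Gamma\|_\infty:V\ge W\}$~\cite{FFF}. If $V$ is optimal and $\sigma_n\in\Rains_n$, then
\begin{equation*}
\tr[\sigma_nW^{\ox n}]\le\tr[\sigma_n^\Gamma(V^\Gamma)^{\ox n}]\le h_{\Rains_1}(W)^n.
\end{equation*}
By Lemma~\ref{lem:rains}, $h_{\Rains_1}(W)=h_{\PPT_1}(W)$ when $|A|=2$. Hence $\PPT_n\subseteq\Rains_n\subseteq\PPT_1^{[n]}$. For $|B|\le3$, we have $\PPT_1=\SEP_1$~\cite{Horo}.

If $|A|,|B|\ge3$, we use the example of~\cite{WH}. Let $W$ be the antisymmetric projector on a subspace $\CC^3\ox\CC^3$. Both single-copy support functions equal $\frac12$ at $W$. Let each party hold a maximally entangled state of its own two qutrits. This state lies in $\SEP_2$ and gives $W^{\ox2}$ the expectation $\frac19\tr[WW^\T]=\frac13>\frac14$. Both sequences are stable, so the converse part of Corollary~\ref{cor:state} applies.
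\end{proof}

Theorems~\ref{thm:finite}--\ref{thm:stein} therefore apply to entanglement detection for every qubit--qudit state. In particular, they give the strong converse exponent, which was obtained in~\cite{FH} for maximally correlated states.

\subsection{Regularized relative entropy of entanglement}

Let $E_R(\rho)$ and $R(\rho)$ be the minimum of $D(\rho\|\sigma)$ over the separable states and over the Rains set, respectively. Their regularizations are $E_R^\infty$ and $R^\infty$. The former is the Stein exponent of entanglement detection~\cite{HY,LamiStein}, and the latter bounds the distillable entanglement~\cite{Rains}. Beigi, Rubboli and Tomamichel~\cite{BRT} proved that $R^\infty$ is additive, and noted that their setting does not cover the additivity question for $E_R^\infty$.

\begin{theorem}[Entanglement with a qubit party]\label{thm:ER}
Let $|A|=2$, and let $B$, $A'$ and $B'$ have arbitrary finite dimensions.
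\begin{itemize}
\item[(i)] For every state $\rho$ on $AB$ and every $n$,
\begin{equation*}
0\le\frac1nE_R(\rho^{\ox n})-E_R^\infty(\rho)\le\frac{4|B|^2-1}{n}\log(n+1).
\end{equation*}
Moreover, with $\lambda$ the uniform measure on $\SEP_1$,
\begin{equation*}
E_R^\infty(\rho)=\lim_{n\to\infty}\frac1nD\Big(\rho^{\ox n}\Big\|\int\sigma^{\ox n}d\lambda(\sigma)\Big).
\end{equation*}
\item[(ii)] For every state $\rho$ on $ABA'B'$,
\begin{equation*}
E_R^\infty(\rho_{AA':BB'})\ge E_R^\infty(\rho_{A:B})+E_R^\infty(\rho_{A':B'}),
\end{equation*}
with equality if $\rho=\rho_{AB}\ox\rho_{A'B'}$.
\item[(iii)] If $|B|\le3$, every state $\rho$ on $AB$ satisfies
\begin{equation*}
R(\rho^{\ox n})\le E_R(\rho^{\ox n})\le R(\rho^{\ox n})+\log g_n.
\end{equation*}
In particular, $E_R^\infty(\rho)=R^\infty(\rho)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\mu$ and $\omega_n$ be the measure and the universal states of $\SEP_1$ on $AB$. Part (i) follows from Theorems~\ref{thm:sep} and~\ref{thm:reg}, together with Remark~\ref{rem:uniform} and~\eqref{eq:dom1}.

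For (ii), we use the complete positivity in Theorem~\ref{thm:main}. Let $\tau$ be separable across $A^nA'^n:B^nB'^n$. Let $\cT_n$ act on the $n$ copies of $AB$ only, and put $\xi_W:=\tr_{A^nB^n}[(W^{\ox n}\ox I)\tau]\ge0$. Then
\begin{align}
(\cT_n\ox\mathrm{id})(\tau)&\le g_n\int\sigma^{\ox n}\ox\xi_W\,d\mu(\sigma,W)\notag\\
&\le g_n^2\,\omega_n\ox\xi,
\end{align}
where $\xi:=\int\xi_W\,d\mu$.

Applying Lemma~\ref{lem:qubit} $n$ times shows that $\tr[\xi V]\le h_\SEP(V)$ for every $V\ge0$ on $A'^nB'^n$. It follows that $\xi\le\tau'$ for some separable state $\tau'$. Otherwise a Hermitian $V$ would strictly separate $\xi$ from the closed convex set $\{\tau'-P:\tau'\text{ separable},\ P\ge0\}$. Such a $V$ must be positive semidefinite, which contradicts the bound just proved.

The state $\tilde\rho:=(\cT_n\ox\mathrm{id})(\rho^{\ox n})$ has marginals $\rho_{AB}^{\ox n}$ and $\rho_{A'B'}^{\ox n}$. By data processing, \eqref{eq:dom1} and subadditivity of the entropy,
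\begin{align}
D(\rho^{\ox n}\|\tau)+2\log g_n&\ge D(\tilde\rho\|\omega_n\ox\tau')\notag\\
&\ge D(\rho_{AB}^{\ox n}\|\omega_n)+D(\rho_{A'B'}^{\ox n}\|\tau')\notag\\
&\ge E_R(\rho_{AB}^{\ox n})+E_R(\rho_{A'B'}^{\ox n}).
\end{align}
Minimize over $\tau$, divide by $n$ and let $n\to\infty$. For product states, the reverse inequality is the subadditivity of $E_R$.

For (iii), let $\sigma_n\in\Rains_n$. By Theorem~\ref{thm:sep} and~\eqref{eq:state}, $\cT_n(\sigma_n)\le g_n\omega_n$. Hence
\begin{equation*}
D(\rho^{\ox n}\|\sigma_n)\ge D(\rho^{\ox n}\|\omega_n)-\log g_n\ge E_R(\rho^{\ox n})-\log g_n.
\end{equation*}
The other inequality follows from $\SEP_n\subseteq\Rains_n$.
\end{proof}

\begin{remark}
A qubit party was recently shown to remove the regularization from the entanglement cost~\cite{Cost}. The same is not true for $E_R$. Wang and Duan~\cite{WD} found two-qubit states with $R(\rho^{\ox2})<2R(\rho)$, and for these states part (iii) gives $E_R^\infty(\rho)<E_R(\rho)$. By part (i), a finite convex program nevertheless approximates $E_R^\infty(\rho)$ to any prescribed accuracy.
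\end{remark}

\subsection{Error exponents in magic detection}

Let $\STAB_n$ be the convex hull of the pure stabilizer states of $n$ qubits. By Lemma~\ref{lem:stab} and induction, this sequence is multiplicative. So every permutation invariant state in $\STAB_n$ is dominated by $\binom{n+3}{3}$ times a mixture of i.i.d. states from the single-qubit stabilizer octahedron. All three exponents for detecting the magic of a qubit state $\rho$ are therefore those against i.i.d. states from the octahedron. Also, $\frac1nD(\rho^{\ox n}\|\STAB_n)$ is within $\frac3n\log(n+1)$ of its limit.

\subsection{Error exponents in adversarial channel discrimination}

In the model of~\cite{FFFadv}, an adversary supplies the inputs to $n$ uses of a channel $\cN$, and the tester receives the outputs. An adaptive adversary may choose each input using a quantum memory and the environments of the earlier uses. A non-adaptive adversary prepares one joint input in advance.

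Both kinds of adversary generate sequences that satisfy (M1) and (M2)~\cite{FFFadv}. They have the same single-copy set, the image of $\cN$, whose support function is $h(W)=\|\cN^\dagger(W)\|_\infty$ for $W\ge0$. To check (M3), let $\rho_i$ be the state of the first $i$ outputs. Let $\xi$ be the joint state of the first $n-1$ outputs and the last input. Then
\begin{align}
\tr[\rho_nW^{\ox n}]&=\tr\big[\xi\,(W^{\ox(n-1)}\ox\cN^\dagger(W))\big]\notag\\
&\le h(W)\tr[\rho_{n-1}W^{\ox(n-1)}],
\end{align}
and (M3) follows by induction.

By Theorem~\ref{thm:hoeffding}, for any two finite-dimensional channels and any rate, adaptive, non-adaptive and i.i.d. adversaries give the same error exponent. This answers the question in~\cite[Sec.~VII-C]{FH}. The equivalence of adaptive and non-adaptive adversaries for the Stein exponent is due to~\cite{FFFadv}, and its classical counterpart to~\cite{BHLP}.

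\section{Discussion}\label{sec:disc}

A stable sequence of sets has a de Finetti reduction onto a compact convex set exactly when it obeys the tensor power inequalities~\eqref{eq:cond}. When it does, the factor $g_n$ suffices. For multiplicative hypotheses, correlations between the samples therefore affect the error probabilities only through polynomial factors. The regularization that remains is already present in composite i.i.d. testing~\cite{BBH}.

Some questions remain open. Theorem~\ref{thm:sc} covers only a single i.i.d. null state. A correlated null requires lower bounds on small acceptance probabilities, and an upper bound such as~\eqref{eq:state} does not supply them. The constant $g_n$ is optimal in Theorem~\ref{thm:main}, but the weaker inequality~\eqref{eq:state} may hold with a smaller factor. Finally, Theorem~\ref{thm:sep} shows that the reduction onto single-copy separable states fails once both parties have dimension at least three. A convergence rate for $E_R^\infty$ in those dimensions would need a different argument.

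\appendix[Useful lemmas]

For two qubits, the first lemma follows from the multiplicativity theorem of King and Koldan~\cite{KK}. The proof below uses the standard argument that two-dimensional complex $\ell_1$ has a unique operator space structure~\cite{Paulsen}.

\begin{lemma}\label{lem:qubit}
Let $|A|=2$, and let $W\ge0$ act on $AB$ and $V\ge0$ on $A'B'$. Then $h_\SEP(W\ox V)\le h_\SEP(W)\,h_\SEP(V)$, where the left-hand side refers to the cut $AA':BB'$.
\end{lemma}

\begin{proof}
We may assume $h_\SEP(W)=h_\SEP(V)=1$. Define operators by $F(x)y:=W^{1/2}(x\ox y)$ and $G(x')y':=V^{1/2}(x'\ox y')$. They are linear in $x$ and $x'$, and they are contractions when $x$ and $x'$ are unit vectors.

A unit vector on $AA'$ has a Schmidt decomposition $a\,x_1\ox x_1'+b\,x_2\ox x_2'$. Maximizing over the vector on $BB'$, we must show that
\begin{equation}
\|a\,F(x_1)\ox G(x_1')+b\,F(x_2)\ox G(x_2')\|_\infty\le1.
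\end{equation}
Pad $F(x_1)$ and $F(x_2)$ with zeros to make them square. Each is then a convex combination of unitaries, so it suffices to treat unitaries $U_1,U_2$ in their place. Multiply by $U_1^\dagger\ox I$ and diagonalize $U_1^\dagger U_2$. The norm becomes the maximum of $\|G(a\,x_1'+b\zeta\,x_2')\|_\infty$ over the eigenvalues $\zeta$ of $U_1^\dagger U_2$. Each argument is a unit vector, so this maximum is at most one.
\end{proof}

The next lemma is the geometric form of the known equality of the single-copy Rains and PPT relative entropies for a qubit party~\cite{GGF}.

\begin{lemma}\label{lem:rains}
If $|A|=2$, every $\sigma\in\Rains_1$ is dominated by a state in $\PPT_1$.
\end{lemma}

\begin{proof}
Write $\sigma^\Gamma=P-N$ with $P,N\ge0$ and $\tr P+\tr N\le1$. An eigenvector of $N$ has the form $a|00\rangle+b|11\rangle$ in its Schmidt bases. Adding to its projector the projector onto $a|00\rangle-b|11\rangle$ gives a separable operator of trace two. Hence $N\le S$ for a separable operator $S$ with $\tr S=2\tr N$.

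The operator $\sigma+S^\Gamma$ dominates $\sigma$. Its partial transpose is $P-N+S\ge0$, and its trace is $\tr P+\tr N\le1$. Adding a nonnegative multiple of the identity normalizes it.
\end{proof}

Closely related multiplicativity results for single-qubit magic appear in~\cite{RTT}.

\begin{lemma}\label{lem:stab}
If $W\ge0$ acts on one qubit and $V\ge0$ on $n-1$ qubits, then $h_{\STAB_n}(W\ox V)\le h_{\STAB_1}(W)\,h_{\STAB_{n-1}}(V)$.
\end{lemma}

\begin{proof}
Across this cut, a pure stabilizer state is either a product of stabilizer states, or it equals $(I\ox C)(|\Phi\rangle\ox|0\rangle^{\ox(n-2)})$ with $C$ a Clifford unitary and $|\Phi\rangle$ the standard Bell state~\cite{Fattal}. The product case is immediate.

In the second case, let $V'$ be the transpose of the qubit operator obtained by compressing $C^\dagger VC$ to $|0\rangle^{\ox(n-2)}$. The octahedron is invariant under transposition, so $h_{\STAB_1}(V')\le h_{\STAB_{n-1}}(V)$. The expectation of $W\ox V$ is $\frac12\tr[WV']$.

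We may assume that $W$ and $V'$ are nonzero and scale both to have trace two, with Bloch vectors $a$ and $b$. The expectation is then $1+a\cdot b$, and the support functions are $1+\|a\|_\infty$ and $1+\|b\|_\infty$. Since $\|a\|_2,\|b\|_2\le1$,
\begin{equation*}
a\cdot b\le\sqrt3\,\min\{\|a\|_\infty,\|b\|_\infty\}\le\|a\|_\infty+\|b\|_\infty,
\end{equation*}
which proves the claim.
\end{proof}

\end{document}
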